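# LEARNING THE LOTTERY OUTCOME IN MATCHING MARKETS WITH INDIFFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When preferences are known and contain ties, a standard way to clear a matching market is to break the ties by lottery and run the Gale-Shapley algorithm. When preferences must be learned from bandit feedback, existing guarantees for markets with ties offer only each player's worst stable partner, or a logarithmic fraction of the value of its best one. We show that the lottery outcome itself can be learned, although no amount of data can certify a tie. Our polynomial-time algorithm gives every player its full expected lottery reward up to regret $O(NK^2\log T/\Delta^{1+\sqrt3})$. Here $N$ and $K$ count the players and arms, $T$ is the horizon, and $\Delta$ is the unknown minimum non-zero preference gap. The exponent $1+\sqrt3$ is optimal: any smaller exponent requires a factor exponential in the market size or polynomial in $T$. The upper bound extends to decentralized markets and, with an extra factor $N$, to markets where both sides are learning. In contrast, no bound polynomial in $N$, $K$, $1/\Delta$ and $\log T$ exists if a fixed tie-breaking order replaces the lottery.

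## 1 INTRODUCTION

Two-sided matching markets allocate workers to employers and students to schools (Gale & Shapley, 1962; Roth & Sotomayor, 1990). Participants in these markets are often indifferent between candidates. School admission systems handle this by drawing a lottery and running the Gale-Shapley (GS) algorithm on the resulting strict rankings (Abdulkadiroğlu et al., 2009).

On online platforms, one side of the market (the players) typically learns its preferences over the other side (the arms) through repeated matches. Liu et al. (2020) formulated this as a bandit problem. Under strict preferences, every player can earn what GS would have given it with full information, up to regret $O(K\log T/\Delta^2)$ (Zhang et al., 2022; Kong & Li, 2023).

Under indifference, the known guarantees use weaker targets. Kong et al. (2025) observed that algorithms which explore until all arms are separated never stop when there is a tie. Their AE-AGS algorithm has the first polynomial bound that needs no knowledge of $\Delta$, but it competes only with each player's *worst* stable partner. Lin et al. (2025) compete with a $1/O(\log N)$ fraction of each player's best stable value, at a regret that grows as a power of $T$. This leaves a basic question: can a market with unknown ties do as well as GS with a lottery would do with full information?

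The obstacle is that one player's tiny preference can change another player's reward by a constant. A learner must therefore keep testing apparent ties. If a tie is real, the test lasts forever, so it must cost nobody anything. AE-AGS achieves this by exploring among stable matchings. We show that this cannot suffice for the lottery benchmark.

Our algorithm finds another source of free exploration. A proposal that is eventually rejected in GS can harm other players along the way, so deleting it creates a surplus. We spend that surplus on testing the deleted pair. A lattice argument shows that whenever poorly sampled pairs can raise someone's benchmark, there is a sufficiently likely opportunity to test one of them. Our results are as follows.

- **The lottery outcome is learnable.** The regret is $O(NK^2\log T/\Delta^{1+\sqrt3})$, with or without a central platform (Theorems 4.1 and 5.1). Unknown arm preferences cost one more factor $N$ (Theorem 4.2).
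- **The optimal exponent of $1/\Delta$ is $1+\sqrt3$** among bounds polynomial in $N$, $K$ and $\log T$ (Theorem 6.1). The usual exponent 2 is unattainable.
- **Natural stronger requirements are impossible.** One cannot learn a fixed tie-breaking order or an undominated stable matching at such rates. Nor can one learn the lottery outcome while keeping almost all rounds stable (Proposition 6.2).

**Table 1:** Guarantees without knowledge of $\Delta$. The benchmarks differ, so the rates are not directly comparable. $T_0$ is an exploration length, and $\tilde\Omega$ hides a power of $\log(1/\Delta)$.

| Reference | Benchmark | Regret | Allows ties? |
|---|---|---|---|
| Zhang et al. (2022); Kong & Li (2023) | player-optimal stable matching | $O(K\log T/\Delta^2)$ | no |
| Kong et al. (2024) | player-optimal stable matching | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | no |
| Kong et al. (2025) | worst stable partner | $O(NK\log T/\Delta^2)$ | yes |
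| Lin et al. (2025), tied case | $1/O(\log N)$ of best stable value | $O(T_0+T\sqrt{K\log T/T_0})$ | yes |
| Theorem 4.1 | GS with a lottery | $O(NK^2\log T/\Delta^{1+\sqrt3})$ | yes |
| Theorem 6.1 | GS with a lottery | $\tilde\Omega(1/\Delta^{1+\sqrt3})$ | yes |

## 2 RELATED WORK

For known preferences, Irving (1994) studies stability with ties, and Erdil & Ergin (2008) study the welfare lost through tie-breaking. Kesten (2010) identifies *interrupters*, whose eventually rejected proposals hurt others, and improves GS by deleting those proposals. The deletion idea in our algorithm is his. Paying for exploration out of a surplus over a baseline is the principle of conservative bandits (Wu et al., 2016). Here the baseline depends discontinuously on the unknown values, and each player's surplus must be accounted for separately.

Bandit learning in matching markets goes back to Das & Kamenica (2005) and Liu et al. (2020). Sankararaman et al. (2021) prove an $\Omega(N\log T/\Delta^2)$ lower bound for strict preferences. Basu (2025), Athanasopoulos et al. (2026) and Liu et al. (2026) treat two-sided uncertainty, but do not consider a lottery benchmark.

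The two closest works are Kong et al. (2025) and Lin et al. (2025). From the first we take the model, the comparison matrix, the priority given to least-sampled pairs, and the method of communicating through arm selections. The second proves a trade-off between regret in strict and tied markets by perturbing a single tie. Proposition 6.2 uses the same type of argument. To our knowledge, no earlier work gives a polynomial bound against GS with a lottery.

## 3 PROBLEM SETTING

There are $N$ players and $K\ge N$ arms, which we identify with their indices. Player $i$ has an unknown value $\mu_{i,j}\in(0,1]$ for arm $j$, and values may coincide. Each arm has a known weak order over the players. Everyone prefers any partner to being unmatched.

In each of $T\ge2$ rounds, every player selects an arm or abstains, and each arm accepts a most preferred applicant. A player $i$ accepted by arm $j$ receives an independent 1-subgaussian reward with mean $\mu_{i,j}$. All other players receive 0. We write $\bar A(t)$ for the matching formed in round $t$, and $\mu_i(M)$ for the value of player $i$ in a matching $M$, which is 0 if $i$ is unmatched.

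A *profile* $P$ assigns a weak order to every participant, and $P^*$ is the true profile. We write $M\succeq_P M'$ if every **player** weakly prefers $M$ to $M'$ under $P$, and $M\sim_P M'$ if every player is indifferent. A pair *blocks* a matching if both members strictly prefer each other to their assignments. A matching is *stable* if no pair blocks it under $P^*$.

A *tie-breaking* of $P$ is a strict profile $\sigma$ that preserves every strict comparison of $P$. Let $\mathcal E=[N]\times[K]$ and $G\subseteq\mathcal E$. A matching $M\subseteq G$ is *$(G,\sigma)$-stable* if no pair in $G$ blocks it under $\sigma$. The player-optimal such matching is $\mathrm{GS}(G,\sigma)$.

Under the lottery $\mathrm{Lot}(P)$, all indifference classes of all participants are ordered independently and uniformly at random. The *lottery share* and *lottery regret* of player $i$ are

$$
\bar\mu_i=\mathbb E_{\sigma\sim \mathrm{Lot}(P^*)}\big[\mu_i(\mathrm{GS}(\mathcal E,\sigma))\big],\qquad
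Reg_i(T)=T\bar\mu_i-\mathbb E\Big[\sum_{t=1}^T\mu_i(\bar A(t))\Big].
$$

Without ties, this is the player-optimal stable regret. With ties, it is at least the regret of Kong et al. (2025), since every lottery outcome is stable. The two benchmarks can be far apart.

**Example 3.1.** *There are two players, and all arms prefer player 1. Player 1 is indifferent among all arms. Player 2 values arm 1 at $1$ and every other arm at a small $\eta$. The worst stable value of player 2 is $\eta$, while its lottery share exceeds $1-1/K$.*

## 4 ALGORITHM IN THE CENTRALIZED SETTING

We call our algorithm Surplus-Funded Exploration with GS (SFE-GS). Throughout,

$$\alpha=1+\sqrt3,\qquad\text{which satisfies}\qquad \alpha=2+2/\alpha .$$

For each pair $e=(i,j)$, the platform keeps the number of samples $T_e$, the empirical mean $\hat\mu_e$, and the radius $r_e=\sqrt{6\log T/T_e}$. If $T_e=0$, then $\hat\mu_e=0$ and $r_e=\infty$. Two arms are treated as tied until the data separate them.

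> **Algorithm 1** SFE-GS (one round)
>
> 1. Set $\mathrm{Better}(i,j,j')=1$ if $\hat\mu_{i,j}-\hat\mu_{i,j'}>2(r_{i,j}+r_{i,j'})$, and $0$ otherwise.
> 2. Let $\delta$ be the minimum of $1$ and all numbers $(\hat\mu_{i,j}-\hat\mu_{i,j'})/2$ with $\mathrm{Better}(i,j,j')=1$.
> 3. List the pairs as $e_1,\dots,e_{NK}$ in non-decreasing order of $T_e$, breaking ties by index.
> 4. Call the round *forced* if (a) some $\mathrm{Better}(i,\cdot,\cdot)$ is not the strict part of a weak order, or (b) $T_{e_1}<216\log T/\delta^{\alpha}$. In a forced round, play any matching containing $e_1$.
> 5. Otherwise, let $P$ consist of the players' weak orders given by Better and the arms' known orders. Draw $\sigma\sim\mathrm{Lot}(P)$ and play the output of Algorithm 2.

The subroutine deletes pairs one by one, starting with the least sampled. Write

$$G_k=\{e_k,\dots,e_{NK}\},\qquad M_k=\mathrm{GS}(G_k,\sigma).$$

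> **Algorithm 2** Subroutine of SFE-GS
>
> For $k=1,2,\dots,NK$:
>
> 1. *Free test.* If some matching $X\subseteq G_k$ contains $e_k$ and satisfies $X\succeq_P M_k$, return $X$.
> 2. *Funded test.* If some player strictly prefers $M_{k+1}$ to $M_k$ under $P$, fix one such player $q$. With probability $\delta$, return a matching $X\subseteq G_k$ that contains $e_k$ and that every player other than $q$ weakly prefers to $M_k$ under $P$.

If the free test is unavailable, then $e_k\notin M_k$, and Lemma A.3 shows that the matching required by the funded test exists. The loop always returns, because $M_{NK}=\{e_{NK}\}$. Each step needs only GS and bipartite matching computations, so a round takes polynomial time.

### 4.1 THEORETICAL RESULTS

**Definition 4.1.** The gap $\Delta$ is the smallest non-zero value of $|\mu_{i,j}-\mu_{i,j'}|$ over all $i,j,j'$. If there is no such value, set $\Delta=1$.

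**Theorem 4.1.** *Under Algorithm 1, every player $i$ satisfies*

$$Reg_i(T)=O\big(NK^2\log T/\Delta^{1+\sqrt3}\big).$$

The proof is in Appendix A. It also applies when the arms break their ties by any known distribution independent of the players' lotteries, such as a single common lottery.

The exponent comes from a balance of two costs. A surplus of size $\delta$ pays for tests at rate $\delta$, so finding a hidden gap $\Delta$ takes about $1/(\delta\Delta^2)$ rounds. However, once the algorithm has seen a gap $\delta$, it can afford $\delta^{-\alpha}$ forced samples of every pair. A gap that remains hidden after this satisfies $\delta\ge\Delta^{2/\alpha}$. The total cost is of order $\Delta^{-\alpha}+\Delta^{-2-2/\alpha}$, and the two exponents agree at $\alpha=1+\sqrt3$.

Now suppose that the arms also have unknown values, possibly tied, and observe their own 1-subgaussian rewards when matched. Let $\Delta$ be the minimum non-zero gap over both sides. The platform builds Better for the arms as in line 1, and uses it in lines 4(a) and 5.

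**Theorem 4.2.** *With unknown preferences on both sides, every player satisfies $Reg_i(T)=O(N^2K^2\log T/\Delta^{1+\sqrt3})$.*

Returning to known arm preferences, the exponent 2 can be recovered at an exponential price in the market size.

**Proposition 4.3.** *If condition 4(b) is removed from Algorithm 1, then $Reg_i(T)=O((K!)^N NK\log T/\Delta^2)$.*

Both statements are proved in Appendix B.

## 5 DECENTRALIZED SETTING

As in Kong et al. (2025), players observe the matched pairs in every round. We also assume that the players' labels, the arms' weak orders and a source of random bits are public.

All players maintain the same counts, the same matrix Better (initially zero), and the same $\delta$ (initially 1). In an ordinary round, each player executes lines 3–5 of Algorithm 1 on this common state, resolving all choices by a fixed rule. The resulting matching is completed with unused arms so that every player is assigned.

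Suppose that the private estimates of player $i$ satisfy the inequality in line 1 for some $(j,j')$ not yet recorded in Better. Then $i$ abstains, and everyone notices. The abstaining player with the smallest label makes one announcement while the others stay idle:

1. It selects arm $j$, and then arm $j'$.
2. It selects arm 1 for $h$ rounds and then abstains once. Here $h\ge0$ is the least integer with $2^{-h}\le(\hat\mu_{i,j}-\hat\mu_{i,j'})/2$.
3. Everyone permanently sets $\mathrm{Better}(i,j,j')=1$ and replaces $\delta$ by $\min\{\delta,2^{-h}\}$.

Samples from the interrupted round and from the announcement are discarded.

**Theorem 5.1.** *Under this protocol, every player satisfies $Reg_i(T)=O(NK^2\log T/\Delta^{1+\sqrt3})$.*

The proof is in Appendix B.

## 6 LOWER BOUNDS AND DISCUSSIONS

The results of this section use unit-variance Gaussian rewards. They hold even for centralized policies that know $T$. Proofs are in Appendix C.

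**Theorem 6.1.** *Let $n\ge11$ and $N=K=2n+3$. There are a horizon $T\le2^{4n}$ and two markets, each with gap at most $2^{-n}$, such that every policy satisfies*

$$\max_i Reg_i(T)\ \ge\ \tfrac14\,(5N\Delta)^{-(1+\sqrt3)}$$

*in at least one of them, where $\Delta$ is the gap of that market. Hence, for $\beta<1+\sqrt3$, no policy guarantees regret $2^{o(K)}\,T^{o(1)}/\Delta^{\beta}$ in all markets.*

If $\Delta$ were known, uniform exploration would reveal $P^*$ in $O(K\log T/\Delta^2)$ rounds. The additional exponent $\sqrt3-1$ is therefore the price of not knowing how small a real preference can be.

Say that a quantity has a *polynomial bound* if, in all markets and for all horizons, it is at most a fixed polynomial in $N$, $K$, $1/\Delta$ and $\log T$.

**Proposition 6.2.**

*(a) No policy has a polynomial bound on its regret against GS with a fixed tie-breaking order. The same holds against any rule that selects a stable matching not Pareto dominated, for the players, by another stable matching.*

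*(b) No policy has polynomial bounds on both its lottery regret and its expected number of unstable rounds.*

Our guarantees concern rewards, and SFE-GS may keep playing unstable matchings. Part (b) shows that some such instability is unavoidable. It also shows that AE-AGS, which has a polynomial bound on unstable rounds, cannot have one on lottery regret.

## 7 CONCLUSION

A market with unknown ties can give every player the expected reward of GS with a lottery, up to logarithmic regret. Among polynomial bounds, the best exponent of $1/\Delta$ is $1+\sqrt3$. We do not claim that the factor $NK^2$ is optimal. Determining it, and extending the result to many-to-one markets, remain open.

## A PROOF OF THEOREM 4.1

Let $\mathcal F_t$ be the event that $|\hat\mu_e-\mu_e|>r_e$ for some pair $e$ at the start of some round up to $t$. This event is determined by the history $\mathcal H_t$ before round $t$. Lemma D.2 and a union bound over pairs and sample sizes give $\mathbb P(\mathcal F_t)\le 2NK/T^2$.

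Put $n^*=216\log T/\Delta^2$, which exceeds 1. Call a pair *unresolved* if $T_e\le n^*$. Let $\rho_t$ be the probability, given $\mathcal H_t$, that round $t$ plays an unresolved pair. A pair is played at most $n^*+1$ times while unresolved, so

$$\sum_{t=1}^T\mathbb E[\rho_t]\le 2NKn^*. \tag{1}$$

Fix a player $i$ and let $D_t=\bar\mu_i-\mathbb E[\mu_i(\bar A(t))\mid\mathcal H_t]$. Then $D_t\le1$ and $Reg_i(T)=\sum_t\mathbb E[D_t]$. Consider the rounds in which $\mathcal F_t$ does not hold.

*Forced rounds.* By Lemma A.1, condition 4(a) implies that $e_1$ is unresolved, and condition 4(b) implies $T_{e_1}<n^\dagger:=216\log T\,(3/\Delta)^\alpha$. As $n^*\le n^\dagger$, each such round samples a pair whose count is at most $n^\dagger$. There are at most $2NKn^\dagger$ of these rounds.

*Other rounds.* Apply Lemma A.2 with $R$ the set of unresolved pairs. Its hypotheses hold by Lemma A.1, so $D_t\le(1+K/\delta)\rho_t$. If $R$ is empty, then $\rho_t=0$. Otherwise, since 4(b) fails,

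$$216\log T/\delta^\alpha\le T_{e_1}\le216\log T/\Delta^2,$$

which gives $\delta\ge\Delta^{2/\alpha}$. In both cases $D_t\le2K\Delta^{-2/\alpha}\rho_t$.

Combining these bounds with (1),

$$
Reg_i(T)\le\frac{2NK}{T}+2NKn^\dagger+\frac{864\,NK^2\log T}{\Delta^{2+2/\alpha}}
=O\Big(\frac{NK^2\log T}{\Delta^{\alpha}}\Big).\qquad\square
$$

**Lemma A.1.** *Outside $\mathcal F_t$, the following hold in round $t$.*

1. *If $\mathrm{Better}(i,j,j')=1$, then $\mu_{i,j}-\mu_{i,j'}\ge\delta$. Moreover, $\delta\ge\Delta/3$.*
2. *If neither $(i,j)$ nor $(i,j')$ is unresolved, then $\mathrm{Better}(i,j,j')=1$ exactly when $\mu_{i,j}>\mu_{i,j'}$.*

*Proof.* Let $g$ and $\hat g$ be the true and empirical differences, and let $r=r_{i,j}+r_{i,j'}$. Then $|g-\hat g|\le r$.

If $\hat g>2r$, then $\hat g/2<g<3\hat g/2$. So $g\ge\delta$, and $g>0$ implies $\hat g/2>g/3\ge\Delta/3$. This proves part 1.

If neither pair is unresolved, then $r<\Delta/3$. In that case $g\ge\Delta$ implies $\hat g\ge\Delta-r>2r$. Together with part 1, this proves part 2. $\square$

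**Lemma A.2 (One round).** *Let $R=\{e_1,\dots,e_m\}$ and $L=\mathcal E\setminus R$. Assume that:*

- *(H1) every strict comparison in $P$ holds in $P^*$, with a value gap of at least $\delta$ when the comparison is a player's;*
- *(H2) $P$ and $P^*$ agree on all comparisons between pairs in $L$.*

*Let $X$ be the output of Algorithm 2 for $\sigma\sim\mathrm{Lot}(P)$, and let $\rho=\mathbb P(X\cap R\neq\emptyset)$. Then every player $i$ satisfies*

$$\bar\mu_i-\mathbb E[\mu_i(X)]\le(1+K/\delta)\rho .$$

*Proof.* Define the *trace* $\tau$ of $\sigma$ to consist of the arms' rankings and each player's ranking of its pairs in $L$. The trace determines $(L,\sigma)$-stability, and hence the matching $M_L:=\mathrm{GS}(L,\sigma)=M_{m+1}$. We compare both $X$ and the benchmark with $M_L$. Note that $X$ meets $R$ exactly when the subroutine returns at a step $k\le m$.

**Step 1: tests inside $L$ pay for themselves.** Fix $\sigma$. For $k>m$, let $V_k(i)$ be the expected value of player $i$ when the loop is started at step $k$. We show $V_k(i)\ge\mu_i(M_k)$ by backward induction. All matchings involved lie in $L$, so by (H2) comparisons under $P$ are true comparisons.

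If the free test is available, the claim is immediate. This includes $k=NK$. Otherwise $e_k\notin M_k$, so induction and Lemma A.3 give

$$V_{k+1}(i)\ge\mu_i(M_{k+1})\ge\mu_i(M_k).$$

This proves the claim for every player except the player $q$ of a funded test. By Lemma A.3, $q$ is matched in $M_k$, so (H1) gives $\mu_q(M_{k+1})\ge\mu_q(M_k)+\delta$. Since values lie in $[0,1]$,

$$V_k(q)\ge(1-\delta)\mu_q(M_{k+1})\ge\mu_q(M_{k+1})-\delta\ge\mu_q(M_k).$$

The loop passes step $m$ with probability $1-\rho$, and $\mu_i(M_L)\le1$. Therefore

$$\mathbb E[\mu_i(X)]\ge\mathbb E[\mu_i(M_L)]-\rho. \tag{2}$$

If $R$ is empty, then $P=P^*$ and (2) proves the lemma. Assume from now on that $R\ne\emptyset$.

**Step 2: quiet tie-breakings.** Call a tie-breaking $\sigma$ of $P$ *quiet* if, for every $k\le m$, the conditions of both tests fail. If $\sigma$ is not quiet, the loop reaches the first step at which a condition holds, and returns there with probability at least $\delta$. Hence

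$$\mathbb P(\sigma\text{ is not quiet})\le\rho/\delta. \tag{3}$$

A quiet $\sigma$ has two properties.

- (Q1) $\mathrm{GS}(\mathcal E,\sigma)\sim_P M_L$. Indeed, for $k\le m$ we have $e_k\notin M_k$, so $M_{k+1}\succeq_P M_k$ by Lemma A.3. No player gains strictly, so $M_{k+1}\sim_P M_k$.
- (Q2) Every matching $Y\succeq_P M_L$ lies in $L$. Otherwise, take the least $k\le m$ with $e_k\in Y$. Then $Y\subseteq G_k$ and $Y\succeq_P M_L\sim_P M_k$, so the free test is available at step $k$.

In particular, $\mathrm{GS}(\mathcal E,\sigma)\subseteq L$ for quiet $\sigma$. The statement (Q2) depends on $\sigma$ only through its trace.

**Step 3: combining single-pair checks.** Call a trace $\tau$ *covered* if, for each $e=(i,j)\in R$, there is a quiet tie-breaking $\sigma^e$ with trace $\tau$ in which $i$ ranks $j$ first within its $P$-indifference class. We claim that, for a covered $\tau$,

$$M_L\succeq_{\sigma'}\mathrm{GS}(\mathcal E,\sigma')\quad\text{for every tie-breaking }\sigma'\text{ of }P\text{ with trace }\tau. \tag{4}$$

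Let $M^e=\mathrm{GS}(\mathcal E,\sigma^e)$. By Step 2, $M^e\subseteq L$ and $M^e\sim_P M_L$. Since $\sigma^e$ and $\sigma'$ have the same trace, $M^e$ is $(L,\sigma')$-stable.

Give each player its worst partner under $\sigma'$ among the matchings $M^e$, $e\in R$. By Lemma D.1, the result $W$ is an $(L,\sigma')$-stable matching in which each arm has its best partner among them. Also $W\sim_P M_L$.

We check that no pair $e=(i,j)\in R$ blocks $W$ under $\sigma'$. Suppose that $i$ prefers $j$ to $W(i)$ under $\sigma'$. Then under $P$, player $i$ weakly prefers $j$ to $W(i)$, and hence to $M^e(i)$. Under $\sigma^e$, arm $j$ is first in its class, and $j\ne M^e(i)$ because $M^e\subseteq L$. So $i$ strictly prefers $j$ to $M^e(i)$ under $\sigma^e$. Since $M^e$ is $(\mathcal E,\sigma^e)$-stable, arm $j$ has a partner in $M^e$ whom it ranks above $i$. Its partner in $W$ is at least as good, so $e$ does not block $W$.

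Thus $W$ is $(\mathcal E,\sigma')$-stable, and player-optimality gives

$$\mathrm{GS}(\mathcal E,\sigma')\succeq_P W\sim_P M_L.$$

By (Q2), $\mathrm{GS}(\mathcal E,\sigma')$ lies in $L$. It is therefore $(L,\sigma')$-stable, and (4) follows from the player-optimality of $M_L$.

**Step 4: most traces are covered.** If $\tau$ is not covered, there is a pair $(i,j)\in R$ such that no tie-breaking with trace $\tau$ in which $i$ ranks $j$ first in its class is quiet. In a uniform permutation, whether a given element comes first is independent of the relative order of the others. Since $(i,j)\notin L$, arm $j$ comes first with conditional probability at least $1/K$ given $\tau$. With (3),

$$\mathbb P(\tau\text{ is not covered})\le K\,\mathbb P(\sigma\text{ is not quiet})\le K\rho/\delta. \tag{5}$$

**Step 5: the true lottery.** Let $\sigma^*\sim\mathrm{Lot}(P^*)$. By (H1), $\sigma^*$ is a tie-breaking of $P$. By (H2), its trace has the same distribution as the trace of $\sigma$. When that trace is covered, (4) gives $\mu_i(\mathrm{GS}(\mathcal E,\sigma^*))\le\mu_i(\mathrm{GS}(L,\sigma^*))$ for every player $i$. By (5),

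$$\bar\mu_i\le\mathbb E[\mu_i(M_L)]+K\rho/\delta .$$

Combining this with (2) completes the proof. $\square$

**Lemma A.3 (Deleting one pair).** *Let $M=\mathrm{GS}(G,\sigma)$, let $e=(p,a)\in G\setminus M$, and let $M'=\mathrm{GS}(G\setminus\{e\},\sigma)$. Then $M'\succeq_\sigma M$. If $M'(q)\ne M(q)$, then $q$ is matched in $M$, and there is a matching $X\subseteq G$ containing $e$ that every player other than $q$ weakly prefers to $M$ under $\sigma$.*

*Proof.* All comparisons are under $\sigma$. The matching $M$ remains stable after $e$ is deleted, so $M'\succeq_\sigma M$.

Suppose that $M'(q)\neq M(q)$. Then $q$ strictly prefers $M'$, so $M'$ is not $(G,\sigma)$-stable. Its only possible blocking pair is $e$. Hence $p$ prefers $a$ to $M'(p)$, and therefore to $M(p)$.

Say that $i$ *desires* $j$ if $(i,j)\in G$ and $i$ prefers $j$ to $M(i)$. By stability, every desired arm is matched in $M$. Draw an arc from each player to the $M$-partner of each arm it desires. Let $i_1$ be the $M$-partner of $a$, and let $S$ be the set of players reachable from $i_1$, including $i_1$. All players in $S$ are matched in $M$, and they desire only arms in $M(S)$. Since $M'\succeq_\sigma M$, it follows that $M'(S)=M(S)$.

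Let $M''$ be the matching that agrees with $M$ on $S$ and with $M'$ outside $S$. Suppose that $(i,j)\in G$ blocks $M''$. Since $M''\succeq_\sigma M$, player $i$ desires $j$. There are two cases.

- If $j\in M(S)$, then $j$ has the same partner in $M''$ as in $M$, so $(i,j)$ blocks $M$.
- If $j\notin M(S)$, then $i\notin S$ and $(i,j)\ne e$. Both $i$ and $j$ have the same assignments in $M''$ as in $M'$, so $(i,j)$ blocks $M'$ within $G\setminus\{e\}$.

Both cases are impossible, so $M''$ is $(G,\sigma)$-stable. If $q$ were outside $S$, it would strictly prefer $M''$ to the player-optimal matching $M$. Hence $q\in S$.

Take a simple directed path from $i_1$ to $q$, and cut it at $p$ if it visits $p$. Call the resulting path $i_1,\dots,i_\ell$. Give arm $a$ to $p$, and give $M(i_{s+1})$ to $i_s$ for each $s<\ell$. If $i_\ell\ne p$, leave $i_\ell=q$ unmatched. Keep all other assignments of $M$. This is the required matching $X$. $\square$

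## B PROOFS OF THEOREM 4.2, PROPOSITION 4.3 AND THEOREM 5.1

**Proof of Theorem 4.2.** The argument of Lemma A.1 shows that the arms' recorded comparisons are true, and complete on $L$. So (H1) and (H2) hold. We make three changes in the proof of Lemma A.2.

First, the trace now records only each participant's ranking of its pairs in $L$. It still determines $(L,\sigma)$-stability, and has the same distribution under both lotteries.

Second, we require $\sigma^e$ to put each member of $e=(i,j)$ first in the other's indifference class. In Step 3, the partner of $j$ in $M^e$ is above $i$ under $\sigma^e$. As $i$ is first in its class, that partner is strictly above $i$ under $P$, and hence under $\sigma'$. So again $e$ does not block $W$.

Third, the conditional probability in Step 4 is now at least $1/(NK)$.

Lemma A.2 therefore holds with $NK$ in place of $K$. The rest of Appendix A is unchanged. $\square$

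**Proof of Proposition 4.3.** Let $\Sigma$ be the set of tie-breakings of $P$ for which the free test is available at some $k\le m$. If $\sigma\in\Sigma$, the subroutine returns by step $m$, so $\mathbb P(\sigma\in\Sigma)\le\rho$.

Each tie-breaking of the players' orders in $P$ has probability at least $(K!)^{-N}$. Hence $\mathbb P(\sigma^*\in\Sigma)\le(K!)^N\rho$. If $\sigma^*\notin\Sigma$, repeated use of Lemma A.3 gives $\mathrm{GS}(L,\sigma^*)\succeq_{\sigma^*}\mathrm{GS}(\mathcal E,\sigma^*)$.

With (2), every non-forced round outside $\mathcal F_t$ has $D_t\le(1+(K!)^N)\rho_t$. Every forced round outside $\mathcal F_t$ now has $\rho_t=1$. The claim follows from (1). $\square$

**Proof of Theorem 5.1.** Work outside $\mathcal F_t$. By the calculation in Lemma A.1, every announced comparison is true with gap at least $2^{-h}$, and $2^{-h}\ge\Delta/6$. Each announcement records a new entry of Better. So there are at most $NK^2$ announcements, and together with the interrupted rounds they take $O(NK^2\log(2/\Delta))$ rounds.

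Whether an ordinary round is interrupted is determined by the history, before that round's lottery is drawn. In an uninterrupted round, the common matrix Better contains every comparison that currently passes line 1. Thus Lemma A.1 holds with $\Delta/6$ in place of $\Delta/3$. All players compute the same matching, so there are no collisions. Completing that matching only increases values and sample counts.

The argument of Appendix A therefore applies to the uninterrupted rounds, with 6 in place of 3 in $n^\dagger$. The communication cost is of lower order. $\square$

## C PROOFS FOR SECTION 6

**Proof of Theorem 6.1.** Set

$$g=2^{-n},\qquad \varepsilon=\frac{g^{\alpha/2}}{5N},\qquad T=\lceil g^{-\alpha-1}\rceil .$$

The players are $u_0,\dots,u_{n+1}$ and $v_0,\dots,v_n$. The arms are $b_1,\dots,b_{n+1}$, $c_0,\dots,c_n$ and $d$. In market $\nu_\theta$, where $\theta\in\{0,\varepsilon\}$, all values equal $1/2$ except the following.

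| Pair | Value | Range |
|---|---|---|
| $(u_s,b_s)$ | $1$ | $1\le s\le n+1$ |
| $(u_s,c_s)$ | $1-g$ | $0\le s\le n$ |
| $(u_s,b_{s+1})$ | $1-g+\theta$ | $0\le s\le n$ |
| $(v_s,c_s)$ | $1$ | $0\le s\le n$ |
| $(v_s,b_s)$ | $1-g$ | $1\le s\le n$ |

The arms have the same strict rankings in both markets. They begin as follows and are otherwise arbitrary:

$$
b_s:\ v_s\succ u_{s-1}\succ u_s\ \ (1\le s\le n),\qquad b_{n+1}:\ u_n\succ u_{n+1},\qquad c_s:\ u_s\succ v_s\ \ (0\le s\le n).
$$

The gap is $g$ in $\nu_0$ and $\varepsilon$ in $\nu_\varepsilon$.

*Shares in $\nu_0$.* With probability $1-g/2$, some $u_s$ with $0\le s\le n$ ranks $c_s$ above $b_{s+1}$. Let $\ell$ be the least such $s$, and consider the following matching:

- $u_s$ gets $c_s$ for $0\le s\le\ell$, and $v_s$ gets $b_s$ for $1\le s\le\ell$;
- $u_s$ gets $b_s$ and $v_s$ gets $c_s$ for all indices $s>\ell$;
- $v_0$ gets $d$.

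Players with index above $\ell$ have their first choice. Each remaining player other than $v_0$ prefers only arms among $b_1,\dots,b_\ell,c_1,\dots,c_\ell$, and these arms all have their first choice. Every arm except $d$ ranks its partner above $v_0$. So the matching is stable under the drawn tie-breaking. By player-optimality,

$$\bar\mu_i\ge(1-g)(1-g/2)\ge1-2g\qquad\text{for all }i\ne v_0. \tag{6}$$

*Shares in $\nu_\varepsilon$.* For $0\le s\le n$, give $b_{s+1}$ to $u_s$ and $c_s$ to $v_s$. Give $d$ to $u_{n+1}$. Then $u_0$ and all the $v_s$ have their first choice. For $1\le s\le n$, player $u_s$ prefers only $b_s$, which ranks its partner $u_{s-1}$ higher. Every arm except $d$ ranks its partner above $u_{n+1}$. This matching is stable under every tie-breaking, so $\bar\mu_{v_0}=1$.

*Informative rounds are costly.* Call a round *special* if its matching contains $(v_0,c_0)$ or some pair $(u_s,b_{s+1})$. Let $Z$ count the special rounds. For $0\le s\le n+1$, define

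$$U_s=\{u_r:r\ge s\}\cup\{v_r:r\ge\max(s,1)\},\qquad A_s=\{b_r:r\ge\max(s,1)\}\cup\{c_r:r\ge s\}.$$

Then $|U_s|=|A_s|$, and players in $U_s$ value only arms in $A_s$ above $1/2$. In a special round, for some $s$, an arm of $A_s$ goes to a player outside $U_s$. Some player in $U_s\subseteq U_0$ then has value at most $1/2$.

The set $U_0$ consists of all players except $v_0$. Summing their regrets in $\nu_0$ and using (6),

$$\sum_{i\in U_0}Reg_i(T)\ge\tfrac12\mathbb E_0[Z]-2NgT .$$

If some player has regret above $g^{-\alpha}$ in $\nu_0$, the claimed inequality holds there. Otherwise, since $T\le2g^{-\alpha-1}$,

$$\mathbb E_0[Z]\le2Ng^{-\alpha}+4NgT\le10Ng^{-\alpha}\le T/8 .$$

The last step uses $80N\le2^n$, which holds for $n\ge11$.

*Change of measure.* The two markets differ only on the $n+1\le N/2$ pairs $(u_s,b_{s+1})$, and these are sampled only in special rounds. The sum in Lemma D.3 is therefore at most

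$$\tfrac N2\cdot10Ng^{-\alpha}\cdot\varepsilon^2=\tfrac15 .$$

Hence $\mathbb E_\varepsilon[Z]\le T/8+T/4$. In every non-special round, $v_0$ has value at most $1/2$. So in $\nu_\varepsilon$,

$$
Reg_{v_0}(T)\ge\frac{5T}{16}\ge\frac14g^{-\alpha-1}=\frac14(5N\varepsilon)^{-(2+2/\alpha)}=\frac14(5N\varepsilon)^{-\alpha}.
$$

For the final assertion, note that $\Delta^{-(\alpha-\beta)}\ge2^{(\alpha-\beta)n}$ in both markets, whereas $N^\alpha2^{o(K)}T^{o(1)}=2^{o(n)}$. $\square$

**Proof of Proposition 6.2.** In each part we assume the stated bounds and let $T\to\infty$. We write $B\ge4$ for a quantity bounded by a polynomial in $\log T$.

(a) Take two players with value vectors $(\frac12+\theta,\frac12)$ and $(1,\frac12)$, and let both arms prefer player 1. For a fixed tie-breaking order, name the arms so that player 1 breaks its tie in favor of arm 2.

At $\theta=0$, every benchmark in the statement gives arm 1 to player 2. Let $Z$ count the rounds in which player 1 holds arm 1. Each of them costs player 2 at least $1/2$, so $\mathbb E_0[Z]\le B$.

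Now take $\theta=1/(2\sqrt B)$. Lemma D.3 gives $\mathbb E_\theta[Z]\le B+T/4$. The unique stable matching gives arm 1 to player 1, whose regret is therefore at least $\theta(3T/4-B)$. Since $1/\Delta=2\sqrt B$, this contradicts a polynomial bound.

(b) We use a three-player rejection cycle, of the kind used by Kesten (2010) and Liu et al. (2020). The value vectors of players $p_1,p_2,p_3$ over arms $a_1,a_2,a_3$ are

$$\big(\tfrac12+\theta,\tfrac14,\tfrac12\big),\qquad\big(1,\tfrac12,\tfrac14\big),\qquad\big(\tfrac12,1,\tfrac14\big).$$

Arm $a_1$ ranks $p_3\succ p_1\succ p_2$. The other two arms rank $p_2\succ p_3\succ p_1$.

For $|\theta|\le1/8$, no stable matching contains $(p_1,a_1)$. Indeed, such a matching is blocked by $(p_2,a_2)$ if $p_3$ holds $a_2$, and by $(p_3,a_1)$ otherwise. So at $\theta=0$ this pair is sampled at most $B$ times in expectation. Put $\varepsilon=1/(4\sqrt B)$.

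At $\theta=\varepsilon$, stability forces $a_1$ to hold $p_3$, since otherwise $(p_1,a_1)$ blocks. It then forces $a_2$ to hold $p_2$, and $a_3$ to hold $p_1$. This matching must therefore be played $T-o(T)$ times in expectation. Applying Lemma D.3 twice from $\theta=0$, it is played at least $3T/4-o(T)$ times in expectation at $\theta=-\varepsilon$.

At $\theta=-\varepsilon$, the players have distinct first choices, so the lottery share of $p_2$ is 1. Each play of the above matching costs $p_2$ one half. Its regret is linear in $T$ while $1/\Delta=4\sqrt B$, a contradiction. $\square$

## D TECHNICAL LEMMAS

**Lemma D.1** (Gale & Shapley, 1962, and Conway's lattice theorem; see Roth & Sotomayor, 1990, Chapter 2). *Fix $G\subseteq\mathcal E$ and a strict profile $\sigma$. There is a $(G,\sigma)$-stable matching that every player weakly prefers to all others. Given any non-empty family of $(G,\sigma)$-stable matchings, assigning each player its worst partner in the family yields a $(G,\sigma)$-stable matching, in which each arm has its best partner in the family.*

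**Lemma D.2** (Lattimore & Szepesvári, 2020, Corollary 5.5). *The average of $n$ independent 1-subgaussian variables with mean $\mu$ differs from $\mu$ by more than $x$ with probability at most $2e^{-nx^2/2}$.*

**Lemma D.3** (divergence decomposition and Pinsker's inequality; see Lattimore & Szepesvári, 2020, Chapters 14–15). *Run one policy in two unit-variance Gaussian markets with values $\mu,\mu'$ and the same arm rankings. Let $T_e$ be the total number of samples of pair $e$. Every statistic $Z\in[0,T]$ of the history satisfies*

$$\big|\mathbb E_{\mu'}[Z]-\mathbb E_\mu[Z]\big|\le\frac T2\Big(\sum_{e}\mathbb E_\mu[T_e]\,(\mu_e-\mu'_e)^2\Big)^{1/2}.$$
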